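# How tight are weighted-norm bounds for model approximation in MDPs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss incurred when the optimal policy of an approximate Markov decision process is used in the true one. Weighted-norm bounds on this loss depend on a weight function that the analyst is free to choose. How far from the truth can such a bound be when the weight is the best one? We express the best weight as the value of an optimal stopping problem and compare the resulting bound with the Bellman mismatch accumulated along trajectories. Let $H=1/(1-\gamma)$ be the effective horizon. With $n$ states, the worst-case ratio is exactly $Hn^n/(n-1)^{n-1}$. On a general state space, the ratio is at most logarithmic in the reciprocal of the error, and this is sharp. For linear dynamics in $\mathbb R^n$ with positive semidefinite quadratic mismatch, the worst-case ratio has order $H+nH/\log(1+H)$, and it is asymptotic to $4nH/\log H$ when $n\gg\log H\gg1$. One quadratic weight achieves this at all states, and non-quadratic weights cannot improve it.

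## I. Introduction

We study guarantees for a policy that is designed on one Markov decision process (MDP) and run on another. Let $\hat\pi^\star$ be optimal for an approximate model $\hat{\mathcal M}$, and let $V^{\hat\pi^\star}-V^\star$ be its loss in the true model $\mathcal M$. Bozkurt, Mahajan, Nayyar and Ouyang [1] bound the loss at a state $s$ by terms of the form

$$\frac{\|g\|_w\,w(s)}{1-\gamma\kappa}. \tag{1}$$

Here $g$ is a mismatch between the Bellman operators of the two models, and $w$ is a weight function whose expected growth per step is at most $\kappa$. Their examples show that the choice of $w$ matters greatly and that a good choice depends on $s$. They leave that choice open. Suppose it is made perfectly. How much does (1) still give away?

Weighted norms have a long history in dynamic programming. The early work of Wessels [2] and van Hee and Wessels [3] concerns weights that make the Bellman operator a contraction. Such weights appear in error bounds for approximate linear programming [4] and for factored models [5]. Desai, Farias and Moallemi [6] give an algorithm whose guarantee holds with the best weight, without having to identify it.

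A separate literature concerns tightness. Lobel and Parr [7] find the optimal constant in the sup-norm simulation lemma. Hansson and Wahlberg [8] give occupation-weighted bounds for rollout and show that the corresponding uniform bound is sharp. In these results, tightness means that some instance attains the bound. We ask how loose the bound can be on the instance at hand. The closest questions that we know come from other areas: the limits of optimized drift and minorization bounds for Markov chains [9], and the sharp factor $en$ in the Kreiss matrix theorem [10]. We are not aware of such a result for (1).

For the sup-norm, the answer is immediate. With two absorbing states and $g=(\varepsilon,1)$, the accumulated mismatch from the first state is $\varepsilon/(1-\gamma)$, while the sup-norm bound is $1/(1-\gamma)$. The ratio is unbounded. Optimizing the weight changes this.

The contributions of this paper are the following.

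- We identify the best weight for each $\kappa$. The remaining search over $\kappa$ is a scalar convex problem (Theorem 1).
- We show that on any state space the optimized bound loses at most a logarithmic factor, and we give an extremal example (Theorem 2).
- We find the exact worst-case ratio for $n$ states (Theorem 3), and its order when the mismatch lies in a finite-dimensional invariant space (Theorem 4).
- We find the order and the leading constant of the worst-case ratio for linear systems (Theorem 5). The ratio is smaller than for finite chains by a factor of order $\log H$ when $n$ is large. The proof builds a quadratic Lyapunov function in the frequency domain.
- We show that using one weight for several policies, as in [1], can make the bound infinite when separate weights give a finite one (Section IV-C).

*Notation.* All functions are measurable. For a stochastic kernel $Q$, we write $Qv(s)=\int v(s')\,Q(ds'|s)$. We use $\|v\|_w=\sup_s|v(s)|/w(s)$ and $H=1/(1-\gamma)$. Logarithms are natural, and $\varrho(\cdot)$ is the spectral radius. For $m>0$, let

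$$\Gamma(m)=\min_{0<x<1}\frac1{x^m(1-x)}=\frac{(m+1)^{m+1}}{m^m}.$$

The minimum is attained at $x=m/(m+1)$, and $em\le\Gamma(m)\le e(m+1)$.

## II. Preliminaries

### A. Models and weighted-norm stability

Let $\mathcal M=\langle\mathcal S,\mathcal A,P,c,\gamma\rangle$ and $\hat{\mathcal M}=\langle\mathcal S,\mathcal A,\hat P,\hat c,\gamma\rangle$ be MDPs on Borel spaces, with costs bounded from below and $\gamma\in(0,1)$. For a stationary policy $\pi$, let $c_\pi$, $P_\pi$ and $V^\pi$ be its cost, kernel and value function in $\mathcal M$. Its Bellman operator is $\mathscr B^\pi v=c_\pi+\gamma P_\pi v$. We suppose that the models have optimal stationary policies $\pi^\star$ and $\hat\pi^\star$, with values $V^\star$ and $\hat V^\star$.

**Definition 1 (Admissible pair).** Let $\mathcal Q$ be a finite set of stochastic kernels on $\mathcal S$, and put $\bar Qv=\max_{Q\in\mathcal Q}Qv$. A pair $(\kappa,w)$ with $w:\mathcal S\to[1,\infty)$ is *admissible* for $\mathcal Q$ if $\gamma\kappa<1$ and $\bar Qw\le\kappa w$.

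Admissibility forces $\kappa\ge1$, because $1\le Q^tw\le\kappa^tw$ for all $t$. In the terminology of [1], a policy $\pi$ is $(\kappa,w)$ *stable* if the pair is admissible for $\{P_\pi\}$ and $\|c_\pi\|_w<\infty$.

**Assumption 1.** Each of $\pi^\star$ and $\hat\pi^\star$ is $(\kappa,w)$ stable in $\mathcal M$ for some pair with $\|\hat V^\star\|_w<\infty$. The two pairs may differ.

### B. Bellman mismatch

Define

$$h_1=\mathscr B^{\hat\pi^\star}\hat V^\star-\hat V^\star,\qquad h_2=\hat V^\star-\mathscr B^{\pi^\star}\hat V^\star .$$

The norms $\|h_1\|_w$ and $\|h_2\|_w$ are Bellman mismatch functionals of [1]. Theorem 1 of that paper gives

$$V^{\hat\pi^\star}(s)-V^\star(s)\le\frac{\|h_1\|_w+\|h_2\|_w}{1-\gamma\kappa}\,w(s). \tag{2}$$

Its hypotheses require one pair $(\kappa,w)$ to be admissible for $\{P_{\hat\pi^\star},P_{\pi^\star},\hat P_{\hat\pi^\star}\}$. The following standard identity underlies (2).

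**Lemma 1.** Under Assumption 1,

$$V^{\hat\pi^\star}-V^\star=\sum_{t\ge0}\gamma^tP_{\hat\pi^\star}^th_1+\sum_{t\ge0}\gamma^tP_{\pi^\star}^th_2. \tag{3}$$

The proof is in Appendix A.

## III. Problem formulation and tightness bounds

### A. The optimized bound

Fix a finite set of kernels $\mathcal Q$ and a function $g:\mathcal S\to[0,\infty)$.

**Definition 2.** The *optimized bound* is

$$\beta(s)=\inf\Big\{\frac{\|g\|_w\,w(s)}{1-\gamma\kappa}:(\kappa,w)\text{ admissible for }\mathcal Q\Big\}.$$

The *accumulated mismatch* $J$ is the increasing limit of $J^0=0$, $J^{k+1}=g+\gamma\bar QJ^k$.

By monotone convergence, $J=g+\gamma\bar QJ$. For one kernel, $J=\sum_t\gamma^tQ^tg$. For several, $J$ is the largest expected discounted sum of $g$ that can be obtained by switching among them.

**Lemma 2.** The following hold.

1. $J\le\beta$.
2. Let $(J_1,\beta_1)$ correspond to $(\{P_{\hat\pi^\star}\},|h_1|)$, and $(J_2,\beta_2)$ to $(\{P_{\pi^\star}\},|h_2|)$. Under Assumption 1,
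$$V^{\hat\pi^\star}-V^\star\le J_1+J_2\le\beta_1+\beta_2. \tag{4}$$
The first inequality is an equality if $h_1,h_2\ge0$. The last expression never exceeds the right side of (2).
3. Suppose $\mathcal Q=\{Q\}$ and $\beta$ is finite. Then there are models with $P_{\hat\pi^\star}=P_{\pi^\star}=\hat P_{\hat\pi^\star}=Q$, $h_1=g$ and $h_2=0$. For these models the loss equals $J$, and the right side of (2) equals (1).

The proof is in Appendix A.

The first inequality in (4) discards cancellations of sign, which no norm of the mismatch can detect. The second is the cost of using weighted norms, and it is the subject of this paper.

**Problem 1.** Determine how large $\beta(s)/J(s)$ can be.

By part 3 of Lemma 2, each single-kernel example below gives a pair of models on which (2) exceeds the true loss by at least the stated factor, whatever the weight.

### B. The best weight function

Call $u:\mathcal S\to[0,\infty]$ a *$\kappa$-majorant* if $u\ge g$ and $\bar Qu\le\kappa u$. For $\kappa\ge1$, let $U_\kappa$ be the increasing limit of

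$$U^0=g,\qquad U^{k+1}=\max\{g,\ \kappa^{-1}\bar QU^k\}.$$

This is value iteration for an optimal stopping problem. Thus $U_\kappa(s)$ is the supremum of $\mathbb E_s[\kappa^{-\tau}g(S_\tau)]$ over bounded stopping times $\tau\ge0$ and rules for switching among the kernels.

**Theorem 1.** The following hold.

1. $U_\kappa$ is the least $\kappa$-majorant, and $U_\kappa=\max\{g,\kappa^{-1}\bar QU_\kappa\}$. It is nonincreasing in $\kappa$, and $U_{1/\gamma}\le J$.
2. Let $u$ be a finite $\kappa$-majorant with $1\le\kappa<1/\gamma$. For every $\ell>0$, the pair $(\kappa,1+\ell u)$ is admissible and makes (1) at most $(u(s)+1/\ell)/(1-\gamma\kappa)$. Moreover,
$$\beta(s)=\inf_\kappa\frac{U_\kappa(s)}{1-\gamma\kappa}, \tag{5}$$
where $\kappa$ ranges over the values in $[1,1/\gamma)$ for which $U_\kappa$ is finite everywhere.
3. Let $u_0$ and $u_1$ be finite $\kappa_0$- and $\kappa_1$-majorants. For $x\in[0,1]$, the function $u_0^xu_1^{1-x}$ is a $\kappa_0^x\kappa_1^{1-x}$-majorant. Consequently, the objective in (5) is log-convex in $\log\kappa$.

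The proof is in Appendix B.

**Remark 1.** Part 1 is the classical description of an optimal stopping value as a least superharmonic majorant [11]. It implies that, for fixed $\kappa$, the weights $1+\ell U_\kappa$ become optimal at all states together as $\ell\to\infty$. The dependence on the start state observed in [1] therefore enters only through the scalar $\kappa$.

### C. General state spaces

**Theorem 2.** Let $(\kappa_0,w_0)$ be admissible with $\|g\|_{w_0}<\infty$. Put $u_0=\|g\|_{w_0}w_0$ and $\rho_0=\gamma\kappa_0$. If $J(s)=0$, then $\beta(s)=0$. Otherwise, the following hold.

1. Define the real number $m$ by $J(s)=\rho_0^m\,u_0(s)$. If $m\ge\rho_0/(1-\rho_0)$, then $\beta(s)\le\Gamma(m)J(s)$.
2. For every $\kappa_0\in[1,1/\gamma)$ and every integer $m\ge\rho_0/(1-\rho_0)$, some single-kernel instance attains equality in part 1.
3. In all cases,
$$\beta(s)\le\frac{e\,J(s)}{1-\rho_0}\Big(1+\log^+\frac{u_0(s)}{J(s)}\Big). \tag{6}$$

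The proof is in Appendix C.

**Remark 2.** Consider a sequence of approximations for which one pair $(\kappa_0,w_0)$ stays admissible, $\|g\|_{w_0}$ stays bounded, and $J(s)\to0$. The bound from $w_0$ need not tend to zero. By (6), the optimized bound is $O(J(s)\log(1/J(s)))$. It therefore recovers the exponent of any polynomial or exponential rate of decay of $J(s)$.

### D. Finite state spaces

With finitely many states, the ratio stays bounded however small $J(s)$ is.

**Theorem 3.** Suppose $|\mathcal S|=n\ge2$.

1. Let $\kappa$ satisfy $1-\gamma\kappa=(1-\gamma)/n$. Then, at every state,
$$\beta\le\frac{U_\kappa}{1-\gamma\kappa}\le\frac{n^n}{(n-1)^{n-1}}\,H\,J\le enHJ. \tag{7}$$
2. For every $n$ and $\gamma$, the supremum of $\beta(s)/J(s)$ over all instances with $J(s)>0$ equals $Hn^n/(n-1)^{n-1}$. The supremum is the same over single-kernel instances.
3. Let $1-\gamma\kappa_j=2^{-j}(1-\gamma)$ for $j=1,\dots,\lceil\log_2n\rceil$. Then $\min_jU_{\kappa_j}/(1-\gamma\kappa_j)\le2\beta$ at every state.

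The proof is in Appendix D.

### E. Linear structure

On an infinite state space, a dimension can take the place of the number of states. In this subsection, $\mathcal Q=\{Q\}$.

**Theorem 4.** Suppose $g$ lies in a $d$-dimensional space $\mathcal L$ of real functions such that $Q\mathcal L\subseteq\mathcal L$ and $\varrho(Q|_{\mathcal L})\le1$. Then

$$\beta\le e\,(d+\tfrac12)(1+\gamma)\,H\,J.$$

The proof is in Appendix E.

The spectral condition is automatic if the functions in $\mathcal L$ are bounded. For example, the theorem applies to every kernel of rank $d-1$ with bounded $g$. By Theorem 3, the order $dH$ cannot be improved.

Now let $\mathcal S=\mathbb R^n$, and suppose that $Q$ and $g$ are given by

$$S_{t+1}=FS_t+N_t,\qquad g(s)=s^\top Ds. \tag{8}$$

Here $\varrho(F)\le1$, $D\succeq0$, and the $N_t$ are i.i.d. with mean zero and covariance $\Sigma$. Then

$$J(s)=s^\top Gs+\frac{\gamma}{1-\gamma}\operatorname{Tr}(G\Sigma),\qquad G=\sum_{t\ge0}\gamma^t(F^t)^\top DF^t. \tag{9}$$

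Applying Theorem 4 to quadratic functions gives a ratio of $O(n^2H)$. The worst case is in fact smaller. Let $C(n,\gamma)$ be the supremum of $\beta(s)/J(s)$ over all instances (8) and all states with $J(s)>0$. Put

$$\Lambda=\frac{1+\sqrt\gamma}{1-\sqrt\gamma}=(1+\sqrt\gamma)^2H .$$

**Theorem 5.** The following hold.

1. **Upper bound with one quadratic weight.** For every instance (8) and every $x\in(0,1)$, there are $\kappa\in(1,1/\gamma)$ and a $\kappa$-majorant $u(s)=s^\top Ws+\mathrm{const}$ such that, for all $s$,
$$\frac{u(s)}{1-\gamma\kappa}\le\frac{\Lambda+\big(\frac{1+x}{1-x}\big)^{2n}}{4x(1-x)^2}\,J(s). \tag{10}$$
2. **Lower bound for all weights.** For $n\ge2$ and $0<\varepsilon\le1/3$,
$$C(n,\gamma)\ge\frac{\Lambda}{(1+\varepsilon)^3\big[(5\Lambda/\varepsilon^3)^{1/(n-1)}-1\big]}. \tag{11}$$
3. **Order and leading constant.** There is a universal $c_0>0$ such that, for all $n$ and $\gamma$,
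$$c_0H\Big(1+\frac n{\log(1+H)}\Big)\le C(n,\gamma)\le27H\Big(1+\frac n{\log(1+H)}\Big).$$
If $H\to\infty$ and $n/\log H\to\infty$, then
$$C(n,\gamma)=(4+o(1))\,\frac{nH}{\log H}.$$

The proof is in Appendix F.

**Remark 3.** The example behind (11) is a noiseless chain of integrators with one extra memoryless coordinate. Most of its mismatch occurs at time zero. A second contribution, of discounted size about $1/H$, occurs at a time of order $nH$. A single growth rate must cover both, and balancing them forces $1-\gamma\kappa\approx(\log H)/(4nH)$.

**Remark 4.** The proofs of Theorems 4 and 5 divide a rational function by a Blaschke product, which is a classical device [12]. The space used in the lower bound is a familiar source of extremal examples in matrix analysis [13]. The quantity $n\Lambda$ is the asymptotic constant in Zarouf's Bernstein inequality for rational functions [14].

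### F. Discussion

*A common weight.* For $a,b\ge0$, we have $a+b=\inf_{0<\lambda<1}\max\{a/\lambda,b/(1-\lambda)\}$. Hence the infimum of (2) over pairs admissible for its three kernels is given by (5) with

$$g=\max\{|h_1|/\lambda,\ |h_2|/(1-\lambda)\},$$

followed by an infimum over $\lambda$. Theorems 2 and 3 apply, but now $J$ is the value of the worst switching rule. Requiring a common weight for a few policies thus charges for every policy that switches among them. Requiring stability of the whole model, with finitely many actions, charges for every policy.

*Where the loss arises.* Expression (1) takes the suprema of $g/w$ and $\bar Qw/w$ separately. The usual comparison argument for drift inequalities [15] takes only one supremum and gives

$$J\le w\,\sup_s\frac{g(s)}{w(s)-\gamma\bar Qw(s)}$$

whenever the denominator is positive. If $J$ is finite, the choice $w=1+\ell J$ makes the right side at most $J+1/\ell$. The factors found above are therefore exactly the price of summarizing the drift by one number $\kappa$.

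*Computation.* Evaluating $U_\kappa$ requires the true kernels and the solution of a stopping problem. It serves as a benchmark and as a guide to the shape of a good weight. Any finite majorant that is easier to verify can be used in its place.

## IV. Some instances of the main results

### A. Mismatch at a distant queue length

Let $Q$ be a kernel on $\mathbb Z_{\ge0}$ that never moves up by more than one, and moves up by one with probability at least $p>0$. Let $g$ be the indicator of a level $N\ge1$, and let $\tau\ge N$ be the time needed to reach that level from zero. Then

$$(\gamma p)^N\le J(0)\le H\,\mathbb E[\gamma^\tau],\qquad U_\kappa(0)\ge(\gamma\kappa)^{-N}\,\mathbb E[\gamma^\tau].$$

Use (5) for a lower bound, and (6) with $\kappa_0=1$ and $w_0\equiv1$ for an upper bound. This gives

$$\frac{eN}{H}\le\frac{\beta(0)}{J(0)}\le eH\Big(1+N\log\frac1{\gamma p}\Big).$$

For fixed $\gamma$ and $p$, the best weight finds the correct exponential rate and loses a factor of order $N$. The logarithm in Theorem 2 is therefore present for every such queue.

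### B. Linear quadratic regulator

Let both models be linear quadratic regulator (LQR) problems. Assumption 1 holds, with quadratic Lyapunov functions as weights, whenever the true closed-loop matrices of $\pi^\star$ and $\hat\pi^\star$ have spectral radius below $\gamma^{-1/2}$. No condition on singular values, such as Assumption 8 of [1], is needed.

The mismatches have the form $h_1=s^\top D_1s+d$ and $h_2=s^\top D_2s-d$, and the constants cancel in (3). Theorem 5 applies to each remaining sum with any $D\succeq0$ such that $D\succeq D_i$. If $1<\varrho(F)<\gamma^{-1/2}$, then (10) still holds with $\sqrt\gamma\,\varrho(F)$ in place of $\sqrt\gamma$ in $\Lambda$. Appendix F covers this case.

The lower bound also occurs between two LQR models. First note that every $n\times n$ gain $K$ is optimal for some such model. For large $p$, put $\sigma=1+1/(\gamma p)$ and take

$$s'=\sigma Ks+a,\qquad \hat c(s,a)=p|s|^2-\sigma|Ks|^2+|a|^2. \tag{12}$$

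The cost is positive definite. Substitution in the Riccati equation gives $\hat V^\star(s)=p|s|^2$ and $\hat\pi^\star(s)=-Ks$.

Now take $(F,D)$ from the proof of (11). Let the true model have dynamics $s'=Fs$ and cost $|a|^2$, and let $\hat{\mathcal M}$ be (12) with $K=D^{1/2}$. The true loss is $J$, and $h_1+h_2=g$. So the right side of (2) is at least $\beta$ for every weight.

The affine cost transformations of [1] do not lower this bound. They multiply $h_1+h_2$ by the same factor by which they divide the bound.

### C. Advantage of separate weights over a common weight

Let the true model have dynamics $s'=As+a$ and cost $|a|^2$, where

$$A=\begin{pmatrix}0&\alpha\\0&0\end{pmatrix},\qquad\gamma\alpha^2\ge1.$$

Then $\pi^\star\equiv0$. Let $\hat{\mathcal M}$ be (12) with $K=A-A^\top$. The two true closed-loop matrices are $A$ and $A^\top$. Both are nilpotent, so (4) is finite.

Suppose that one pair $(\kappa,w)$ is admissible for both. Since $AA^\top e_1=\alpha^2e_1$, we have $w(\alpha^{2t}e_1)\le\kappa^{2t}w(e_1)$. On the other hand, $h_2(\alpha^{2t}e_1)=p\alpha^{4t}$. As $\kappa<1/\gamma\le\alpha^2$, it follows that $\|h_2\|_w=\infty$. Thus (2) is infinite for every weight, although each policy reaches the origin in two steps.

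## V. Conclusion

We have determined how conservative weighted-norm bounds remain after the weight is optimized. The worst-case factor is logarithmic in the reciprocal of the error on general spaces, exactly $Hn^n/(n-1)^{n-1}$ on $n$ states, and asymptotically $4nH/\log H$ for $n$-dimensional linear systems.

These comparisons are with the accumulated mismatch, which can exceed the true loss when signs cancel. Theorem 5 treats one closed-loop matrix and a positive semidefinite mismatch. We have not determined the sharp factor for a common weight over several matrices, or for $g(s)=|s^\top Ds|$ with $D$ indefinite.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $\pi\in\{\pi^\star,\hat\pi^\star\}$, telescoping gives

$$\sum_{t<k}\gamma^tP_\pi^t(\mathscr B^\pi\hat V^\star-\hat V^\star)=\sum_{t<k}\gamma^tP_\pi^tc_\pi+\gamma^kP_\pi^k\hat V^\star-\hat V^\star .$$

Stability gives $\gamma^tP_\pi^t|v|\le(\gamma\kappa)^t\|v\|_ww$. So the sums converge absolutely, and the right side tends to $V^\pi-\hat V^\star$. Subtracting the two resulting identities gives (3). ∎

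*Proof of Lemma 2.* For part 1, take an admissible pair with $\|g\|_w<\infty$, and let $v$ be the function (1). Then

$$g+\gamma\bar Qv\le(1-\gamma\kappa)v+\gamma\kappa v=v.$$

By induction, $J^k\le v$ for all $k$.

Part 2 follows from (3), part 1, and the definitions of $\beta_1$ and $\beta_2$.

For part 3, take two actions, both with kernel $Q$ in both models. Give them true costs $0$ and $g(s)$, and approximate costs $1$ and $0$. Then $\pi^\star$ takes the first action, $\hat\pi^\star$ takes the second, and $V^\star=\hat V^\star=0$. Hence $h_1=g$, $h_2=0$ and $V^{\hat\pi^\star}=J$. ∎

## Appendix B. Proof of Theorem 1

*Proof of part 1.* Monotone convergence gives the fixed point equation, so $U_\kappa$ is a $\kappa$-majorant. By induction, every $\kappa$-majorant dominates each $U^k$. The remaining claims hold because a $\kappa$-majorant is a $\kappa'$-majorant for $\kappa'\ge\kappa$, and $J$ is a $(1/\gamma)$-majorant.

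*Proof of part 2.* For $w=1+\ell u$, we have $\bar Qw\le1+\ell\kappa u\le\kappa w$ and $\|g\|_w\le1/\ell$. This proves the first claim. Letting $\ell\to\infty$ shows that $\beta(s)$ is at most the infimum in (5).

Conversely, let $(\kappa,w)$ be admissible with $\|g\|_w<\infty$. Then $\|g\|_ww$ is a finite $\kappa$-majorant, so it dominates $U_\kappa$.

*Proof of part 3.* Clearly $u_0^xu_1^{1-x}\ge g$. For each $Q\in\mathcal Q$, Hölder's inequality gives

$$Q(u_0^xu_1^{1-x})\le(Qu_0)^x(Qu_1)^{1-x}\le\kappa_0^x\kappa_1^{1-x}\,u_0^xu_1^{1-x}.$$

By part 1, $U_\kappa(s)$ is therefore log-convex in $\log\kappa$. So is $(1-\gamma\kappa)^{-1}=\sum_t(\gamma\kappa)^t$, and hence so is their product. ∎

## Appendix C. Proof of Theorem 2

By Lemma 2, $J$ is a finite $(1/\gamma)$-majorant. Also, $u_0$ is a finite $\kappa_0$-majorant. Parts 2 and 3 of Theorem 1 give

$$\beta(s)\le\frac{u_0(s)^xJ(s)^{1-x}}{1-\rho_0^x},\qquad0<x\le1. \tag{13}$$

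If $J(s)=0$, take $x=1/2$.

*Proof of part 1.* With $\rho=\rho_0^x$, the right side of (13) is $J(s)\rho^{-m}/(1-\rho)$. The hypothesis on $m$ allows the choice $\rho=m/(m+1)$.

*Proof of part 2.* Take the deterministic path $0\to1\to\dots\to m+1$, with the last state absorbing. Let $g=\kappa_0^m\mathbf 1_{\{m\}}$ and $w_0(i)=\kappa_0^{\min\{i,m\}}$. Then $u_0(0)=1$, $J(0)=\rho_0^m$, and $U_\kappa(0)=(\gamma\kappa)^{-m}J(0)$. By (5), $\beta(0)\ge\Gamma(m)J(0)$.

*Proof of part 3.* We use $1-\rho_0\le\log(1/\rho_0)\le(1-\rho_0)/\rho_0$. If $m\ge\rho_0/(1-\rho_0)$, then (6) follows from part 1, because

$$\Gamma(m)\le e(m+1),\qquad m\le\frac{\log(u_0(s)/J(s))}{1-\rho_0}.$$

Otherwise $u_0(s)=\rho_0^{-m}J(s)\le eJ(s)$, and (6) follows from (13) with $x=1$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 3.** If $|\mathcal S|=n$, then $(\kappa-1)^{n-1}U_\kappa(s)$ is nondecreasing in $\kappa>1$.

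*Proof.* Fix $1<\kappa<\kappa'$, and let $\mathcal C=\{s:U_\kappa(s)>g(s)\}$. The constant $\max g$ is a $\kappa$-majorant, so no maximizer of $g$ lies in $\mathcal C$. Thus $|\mathcal C|\le n-1$. Outside $\mathcal C$ we have $U_\kappa=g\le U_{\kappa'}$, which gives the claim there.

For each $s\in\mathcal C$, choose a kernel $Q_s$ that attains $\bar QU_\kappa(s)$. Let $T$ be the substochastic matrix with entries $Q_s(s'|s)$ for $s,s'\in\mathcal C$, and let $f(s)=\sum_{s'\notin\mathcal C}Q_s(s'|s)g(s')$. On $\mathcal C$,

$$\kappa U_\kappa=TU_\kappa+f,\qquad\kappa'U_{\kappa'}\ge TU_{\kappa'}+f.$$

For $z>1$, the matrix $R(z)=(zI-T)^{-1}=\sum_tz^{-t-1}T^t$ is nonnegative. Hence $U_\kappa=R(\kappa)f$ and $U_{\kappa'}\ge R(\kappa')f$ on $\mathcal C$. It suffices to show that each entry of $(z-1)^{n-1}R(z)$ is nondecreasing.

Consider the killed chain with matrix $T$. Let $\tau_k\ge0$ be the time of its first visit to $k$, and put $\phi_{ik}=\mathbb E_i[z^{-\tau_k}]$. The strong Markov property gives $R_{ik}=\phi_{ik}R_{kk}$ and $R_{ij}\ge\phi_{ik}R_{kj}$. These imply the path-product inequality $R_{ik}R_{kj}\le R_{kk}R_{ij}$, known from [16].

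Also $R_{kk}\le1/(z-1)$ and $R'=-R^2$. Therefore

$$-R'_{ij}(z)=\sum_{k\in\mathcal C}R_{ik}R_{kj}\le\frac{n-1}{z-1}R_{ij}(z),$$

which is the required monotonicity. ∎

In parts 1 and 3, write $\kappa-1=x(1/\gamma-1)$, so that $1-\gamma\kappa=(1-\gamma)(1-x)$.

*Proof of part 1.* Lemma 3 and Theorem 1 give $U_\kappa\le x^{-(n-1)}U_{1/\gamma}\le x^{-(n-1)}J$. Taking $x=1-1/n$ gives (7).

*Proof of part 2.* Take states $1,\dots,n$ and $g=\mathbf 1_{\{n\}}$. From $i<n$, the chain moves to $i+1$ with probability $p$ and otherwise stays at $i$. From $n$, it moves to $1$.

The expected discount up to the first visit to $n$, starting from $1$, is $\phi=\big(p/(1/\gamma-1+p)\big)^{n-1}$. Hence $J(1)=\phi\,(1+\gamma J(1))$, so $J(1)=\phi/(1-\gamma\phi)$.

For $i<n$, the majorant inequality reads $(\kappa-1+p)U_\kappa(i)\ge pU_\kappa(i+1)$. Also $U_\kappa(n)\ge1$. With $y=(\kappa-1+p)/(1/\gamma-1+p)\in(0,1)$, we obtain

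$$U_\kappa(1)\ge\phi\,y^{-(n-1)},\qquad1-\gamma\kappa=(1-\gamma+\gamma p)(1-y).$$

By (5),

$$\frac{\beta(1)}{J(1)}\ge\frac{(1-\gamma\phi)\,\Gamma(n-1)}{1-\gamma+\gamma p}.$$

The right side tends to $H\,\Gamma(n-1)$ as $p\to0$.

*Proof of part 3.* The function $x^{n-1}(1-x)$ decreases on $[1-1/n,1)$. By Lemma 3, $U_\kappa/(1-x)$ is nondecreasing there. So (5) may be restricted to $1-x\in[1/n,1]$.

For such $x$, let $j\ge1$ be the smallest integer with $2^{-j}\le1-x$. Then $j\le\lceil\log_2n\rceil$ and $2^{-j}\ge(1-x)/2$. Since $\kappa_j\ge\kappa$, we also have $U_{\kappa_j}\le U_\kappa$. The claim follows. ∎

## Appendix E. Proof of Theorem 4

Write $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]$. The next lemma is also used in Appendix F.

**Lemma 4.** Let $r,x\in(0,1)$, and let $\lambda_1,\dots,\lambda_k\in\mathbb C$ have modulus at most $r$. Define

$$\Lambda_r=\frac{1+r}{1-r},\quad y=\frac x{\Lambda_r},\quad\zeta=\frac{1+y}{1-y},\quad b=\frac{1+x}{1-x},\quad\Theta(z)=\prod_{i=1}^k\frac{z-\bar\lambda_i}{1-\lambda_iz}.$$

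Then $1<\zeta<1/r$, and the following hold.

1. $1\le|\Theta(z)|\le b^k$ on $|z|=\zeta$.
2. $\langle|\Theta(\zeta e^{i\omega})|^2\rangle\le1+b^{2k}/\Lambda_r$.
3. Let $f(z)=p(z)/\prod_i(1-\lambda_iz)$, where $p$ is a scalar or vector polynomial of degree less than $k$. Then $zf(z)/\Theta(z)$ is analytic on $|z|>r$, including at infinity, and has modulus $|f(z)|$ on the unit circle.

*Proof.* Direct calculation gives $1<\zeta<1/r$, $b=(\zeta-r)/(1-r\zeta)$, and

$$\Big|\frac{z-\bar\lambda}{1-\lambda z}\Big|^2=1+\frac{(1-|\lambda|^2)(|z|^2-1)}{|1-\lambda z|^2}. \tag{14}$$

So on $|z|=\zeta$, each factor of $\Theta$ has modulus between $1$ and $(\zeta-|\lambda|)/(1-|\lambda|\zeta)$. The latter increases with $|\lambda|$, which proves part 1.

By part 1, $\log|\Theta(\zeta e^{i\omega})|^2$ lies in $[0,2k\log b]$. By Jensen's formula, its mean is $2k\log\zeta$. Bounding the exponential by its chord on this interval gives

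$$\langle|\Theta(\zeta e^{i\omega})|^2\rangle\le1+\frac{\log\zeta}{\log b}\,(b^{2k}-1).$$

Convexity gives $\log b=2\operatorname{artanh}(\Lambda_ry)\ge2\Lambda_r\operatorname{artanh}y=\Lambda_r\log\zeta$. This proves part 2.

Part 3 holds because $zf/\Theta=zp(z)/\prod_i(z-\bar\lambda_i)$, and $|\Theta|=1$ on the unit circle by (14). ∎

*Proof of Theorem 4.* Apply Lemma 4 to the $d$ eigenvalues of $\gamma Q|_{\mathcal L}$, with $r=\gamma$ and $x=1/(2d+1)$. Then $b=1+1/d$.

By Cramer's rule, $f_s(z)=\sum_t(\gamma z)^tQ^tg(s)$ has the form required in part 3. Its coefficients are nonnegative, so $|f_s|\le J(s)$ on the unit circle. The maximum principle outside the unit disc, together with part 1, gives

$$\zeta f_s(\zeta)\le b^dJ(s)\le eJ(s).$$

The function $u(s)=f_s(\zeta)$ satisfies $u=g+\gamma\zeta Qu$. It is therefore a $\kappa$-majorant for $\kappa=1/(\gamma\zeta)\in(1,1/\gamma)$. By Theorem 1,

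$$\beta\le\frac{u}{1-1/\zeta}\le\frac{eJ}{\zeta-1}\le\frac{eJ}{2y}=e\,(d+\tfrac12)\,\frac{1+\gamma}{1-\gamma}\,J.\qquad∎$$

## Appendix F. Proof of Theorem 5

### A. Proof of part 1

Let $E=\sqrt\gamma F$ and $r=\sqrt\gamma\max\{1,\varrho(F)\}<1$. When $\varrho(F)\le1$, we have $\Lambda_r=\Lambda$. Apply Lemma 4 to the $n$ eigenvalues of $E$, and put

$$\mu(\omega)=|\Theta(\zeta e^{i\omega})|^2,\qquad\rho=\zeta^{-2},\qquad\kappa=\rho/\gamma\in(1,1/\gamma).$$

For $s\in\mathbb R^n$, define

$$f_s(z)=D^{1/2}(I-zE)^{-1}s=\sum_{t\ge0}z^tD^{1/2}E^ts.$$

This has the form required in part 3 of Lemma 4. By Parseval's identity, $\langle|f_s(e^{i\omega})|^2\rangle=s^\top Gs$.

Call $h\in L^2([-\pi,\pi];\mathbb C^n)$ *feasible for $s$* if its Fourier coefficient of index $t$ equals $\zeta^tD^{1/2}E^ts$ for every $t\ge0$. The coefficients of negative index are free. Define $W$ by

$$s^\top Ws=\langle\mu\rangle\,\inf\big\{\langle|h|^2/\mu\rangle:h\text{ feasible for }s\big\}. \tag{15}$$

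The infimum is a squared distance in the Hilbert space $L^2$ with weight $1/\mu$. It is the squared distance from $f_s(\zeta e^{i\omega})$ to the closed subspace of functions whose coefficients of nonnegative index vanish. Since $f_s$ is linear in $s$, (15) defines a positive semidefinite quadratic form. It has three properties.

(a) $W\succeq D$. Every feasible $h$ has $\langle h\rangle=D^{1/2}s$, and the Cauchy–Schwarz inequality gives $|\langle h\rangle|^2\le\langle\mu\rangle\langle|h|^2/\mu\rangle$.

(b) $F^\top WF\preceq\kappa W$. If $h$ is feasible for $s$, then $e^{-i\omega}h$ is feasible for $\zeta Es$ and has the same modulus. Hence $\zeta^2E^\top WE\preceq W$.

(c) $W\preceq\rho\langle\mu\rangle G$. Take $h(\omega)=f_s(\zeta e^{i\omega})$. By Lemma 4, $zf_s/\Theta$ is a power series in $1/z$. By Parseval's identity, its mean square on $|z|=\zeta$ is at most its mean square on $|z|=1$. This says that $\zeta^2\langle|h|^2/\mu\rangle\le s^\top Gs$.

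Now set

$$u(s)=s^\top Ws+\frac{\operatorname{Tr}(W\Sigma)}{\kappa-1}.$$

By (a), $u\ge g$. By (b),

$$Qu(s)=s^\top F^\top WFs+\frac{\kappa\operatorname{Tr}(W\Sigma)}{\kappa-1}\le\kappa u(s).$$

So $u$ is a $\kappa$-majorant. Since $1/(\kappa-1)=\gamma/(\rho-\gamma)$ and $\gamma\le r^2<\rho<1$, property (c) and (9) give

$$u\le\rho\langle\mu\rangle\frac{1-\gamma}{\rho-\gamma}\,J\le\rho\langle\mu\rangle\frac{1-r^2}{\rho-r^2}\,J.$$

Substituting $\rho=(1-y)^2/(1+y)^2$ gives

$$\frac{\rho}{1-\rho}\cdot\frac{1-r^2}{\rho-r^2}=\frac{(1-y)^2}{4y}\cdot\frac{(1+y)^2}{(1-\Lambda_ry)(1-y/\Lambda_r)}\le\frac{\Lambda_r}{4x(1-x)^2}.$$

Multiplying by $\langle\mu\rangle\le1+b^{2n}/\Lambda_r$ proves (10).

### B. Proof of part 2

Put $m=n-1$ and $r=\sqrt\gamma$, and let

$$\eta=\frac{1+\varepsilon^2}{\Lambda}\big[(5\Lambda/\varepsilon^3)^{1/m}-1\big],\qquad\nu=(1+\varepsilon)\eta.$$

It suffices to prove that $C(n,\gamma)\ge1/((1+\varepsilon)\nu)$. Since $C(n,\gamma)\ge1$, we may assume $\nu\le1$. Define

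$$\Theta(z)=\Big(\frac{z-r}{1-rz}\Big)^m=\sum_{j\ge0}\theta_jz^j,\qquad p_k=\sum_{j>k}\theta_j^2.$$

By Parseval's identity, $\sum_j\theta_j^2=1$.

*Step 1: some $k\ge0$ satisfies $\varepsilon p_k>e^{-\nu k}$.* Suppose not. Then

$$\Phi:=\sum_j\theta_j^2e^{\eta j}=1+(e^\eta-1)\sum_{k\ge0}e^{\eta k}p_k\le1+\frac{e^\eta-1}{\varepsilon(1-e^{-\varepsilon\eta})}\le1+\frac e{\varepsilon^2}. \tag{16}$$

The last step uses $e^\eta-1\le\eta e^\eta$, $1-e^{-\varepsilon\eta}\ge\varepsilon\eta e^{-\varepsilon\eta}$, and $\nu\le1$.

Let $\zeta=e^{\eta/2}$. Since $\Theta$ has a pole at $1/r$, the finiteness of $\Phi$ forces $\zeta<1/r$. Hence $\Phi=\langle|\Theta(\zeta e^{i\omega})|^2\rangle$. For $|\omega|\le2\varepsilon/\Lambda$,

$$|1-r\zeta e^{i\omega}|^2\le\zeta\big[(1-r)^2+r\omega^2\big]\le\zeta(1-r)^2(1+\varepsilon^2).$$

By (14) and the inequality $\zeta-1/\zeta\ge\eta$, on this arc we have

$$|\Theta(\zeta e^{i\omega})|^2\ge\Big(1+\frac{\Lambda\eta}{1+\varepsilon^2}\Big)^m=\frac{5\Lambda}{\varepsilon^3}.$$

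The arc has normalized length $2\varepsilon/(\pi\Lambda)$, so $\Phi\ge10/(\pi\varepsilon^2)$. For $\varepsilon\le1/3$, this contradicts (16).

Fix such a $k$. Since $p_k\le1$, we have $\nu k>\log(1/\varepsilon)>1$.

*Step 2: the system.* Consider the Hilbert space of power series with real square-summable coefficients. The functions $z^j\Theta$, $j\ge0$, form an orthonormal basis of the subspace of series that vanish to order at least $m$ at $r$. Its orthogonal complement is spanned by the representers of the functionals $f\mapsto f^{(j)}(r)$, $j<m$. The complement therefore consists of the series $\sum_tr^tq(t)z^t$, where $q$ is a real polynomial of degree less than $m$.

The projection of $z^k$ on this complement has squared norm $1-\sum_{j\le k}\theta_j^2=p_k$. Its coefficient of $z^k$ is also $p_k$. Scaling it by $\sqrt{\varepsilon/p_k}$ gives a polynomial $q_*$ of degree less than $m$ with

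$$\sum_{t\ge0}\gamma^tq_*(t)^2=\varepsilon,\qquad\gamma^kq_*(k)^2=\varepsilon p_k.$$

Identify $\mathbb R^n$ with the pairs $(\xi,q)$, where $\xi\in\mathbb R$ and $\deg q<m$. Take zero noise and

$$F(\xi,q)=(0,\,q(\cdot+1)),\qquad g(\xi,q)=\xi^2+q(0)^2.$$

The eigenvalues of $F$ are $0$ and $1$, and $g$ is a positive semidefinite quadratic form. At $s=(1,q_*)$, we have $J(s)=1+\varepsilon$.

*Step 3: every weight.* Write $\gamma\kappa=e^{-a}$ with $a>0$, so that $1-\gamma\kappa\le a$. Stopping at time $0$ or at time $k$ gives

$$U_\kappa(s)\ge\max\{1,\ e^{ak}\varepsilon p_k\}\ge\max\{1,\ e^{(a-\nu)k}\}.$$

If $a\le\nu$, this is at least $1\ge a/\nu$. If $a>\nu$, it is at least $1+(a-\nu)k\ge a/\nu$, because $\nu k>1$. In both cases $U_\kappa(s)/(1-\gamma\kappa)\ge1/\nu$. By (5), $\beta(s)\ge1/\nu$, which proves (11).

### C. Proof of part 3

We use $H\le\Lambda\le4H$ and

$$\Big(\frac{1+x}{1-x}\Big)^{2n}\le\exp\frac{4nx}{1-x}.$$

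*Upper bound.* Put $L=\log(1+\Lambda)$ and $x=L/(4n+3L)\le1/3$. The numerator in (10) is then at most $2\Lambda+1\le3\Lambda$. Hence

$$C(n,\gamma)\le\tfrac{27}{16}\,\Lambda\,(3+4n/L)\le27H\Big(1+\frac n{\log(1+H)}\Big).$$

*Lower bound.* With $F=0$ and no noise, $J=g$ and $\beta\ge Hg$. So $C(n,\gamma)\ge H$ always. Put $L'=\log(135\Lambda)$, and note that $L'\le11\log(1+H)$.

If $n-1<L'$, then $n/\log(1+H)$ is bounded by a universal constant, and $C(n,\gamma)\ge H$ suffices. If $n-1\ge L'$, then (11) with $\varepsilon=1/3$ gives

$$C(n,\gamma)\ge\frac{(n-1)\Lambda}{(4/3)^3(e-1)L'}.$$

Together with $C(n,\gamma)\ge H$, this gives the stated order.

*Leading constant.* Let $H\to\infty$ and $n/\log H\to\infty$, so that $\Lambda/H\to4$. In (10), choose $x$ with $4nx/(1-x)=\log\Lambda-\log\log\Lambda$. Then $x\to0$ and the numerator is at most $\Lambda+\Lambda/\log\Lambda$. Therefore

$$C(n,\gamma)\le(1+o(1))\,\frac{n\Lambda}{\log\Lambda}.$$

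For each fixed $\varepsilon$, (11) gives

$$C(n,\gamma)\ge\frac{1-o(1)}{(1+\varepsilon)^3}\cdot\frac{n\Lambda}{\log\Lambda}.$$

Letting $\varepsilon\to0$ completes the proof. ∎
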